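# Cluster structure (in)visible to minimum cuts in scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the minimum cut of a sparse network recovers two planted clusters, for an arbitrary degree distribution in the limit of large mean degree. The main result concerns scale-free networks, $p(k)\sim k^{-\gamma}$. For $\gamma\le3$ the Kesten–Stigum threshold of these networks is zero. We prove that the minimum cut nevertheless has an undetectable phase for every $\gamma\ge2.7$, and that it has none for $2<\gamma\le2.6$. The boundary is therefore neither the value $3$ given by optimal inference nor the value $5/2$ given by the replica symmetric cavity method. The proof combines a sum rule for the Parisi solution with two-sided estimates for the response of a single node.

&nbsp;

Most clustering methods return the partition that optimizes some cost, and one would like to know when this optimum reflects the structure that generated the data. Reichardt and Leone [1] asked this for the minimum cut of a sparse network with planted clusters. From a replica symmetric cavity calculation they predicted that the cut ignores the clusters until the probability $p_{in}$ of an intra-cluster edge exceeds a value $p_{in}^c$ fixed by the degree distribution. They found that fat tails lower $p_{in}^c$, but that an undetectable phase survives in scale-free networks with exponent $\gamma=3$.

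Later work concentrated on the best possible estimator. For two clusters its threshold is the Kesten–Stigum bound [2,3], which for heterogeneous degrees involves the second moment of the degree distribution [4] and vanishes for $\gamma\le3$. That theory thus gives no reason for the phase found in [1] to exist. For the cut itself, Dembo, Montanari and Sen [5] reduced the large-degree problem to a Sherrington–Kirkpatrick (SK) model. The planted clusters act as a ferromagnetic bias [6], and the onset of order is set by the zero-field susceptibility [7]. For homogeneous degrees, Pei [8] evaluated this susceptibility using Lopatto's work on replica symmetry breaking [9]. For scale-free networks there are replica symmetric [10] and spectral [11] calculations, but we know of no rigorous result on the threshold of the cut. Below we prove that the phase predicted in [1] exists at large mean degree, and we locate the exponent at which it disappears to within $0.1$.

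The setting is as follows. Let $\mu$ be a probability law on $(0,\infty)$ with mean one. We write $\langle f\rangle=\int f\,d\mu$, and $\langle f\rangle_*=\langle wf\rangle$ for the average seen from the end of an edge. Also $\langle f;B\rangle_*=\langle f1_B\rangle_*$. Each of $N$ nodes independently receives a weight $w_i$ with law $\mu$ and an independent uniform label $s_i=\pm1$. Given these, the edge numbers $J_{ij}$, $i<j$, are independent Poisson variables with means

$$\bar J_{ij}=\frac dN\,w_iw_j\Big(1+\frac{\lambda}{\sqrt d}\,s_is_j\Big).\tag{1}$$

The mean degree is $d$, and $p_{in}=\frac12(1+\lambda/\sqrt d)$. We call $\lambda\ge0$ the separation. The network is *scale-free with exponent* $\gamma>2$ if $\mu(w>W)$ is regularly varying in $W$ with index $1-\gamma$.

Let $k_i$ be the degrees. A *bisection* is a $\sigma\in\{\pm1\}^N$ with $|\sum_ik_i\sigma_i|\le\max_ik_i$. A *minimum cut* is a bisection that cuts the fewest edges, or equivalently one that maximizes

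$$\mathcal E(\sigma)=\frac1{N\sqrt d}\sum_{i<j}J_{ij}\sigma_i\sigma_j .$$

Its accuracy is $A=\frac12(1+|a(\sigma)|)$, where $a(\sigma)=N^{-1}\sum_is_i\sigma_i$. We balance degrees because a cut that balances only node numbers can gain far more by separating heavy nodes from light ones. The symmetric solution studied in [1] splits every degree class evenly, so it is balanced in our sense.

All limits for the network are taken with $N\to\infty$ first and $d\to\infty$ second. A statement holds *asymptotically* if, for every sufficiently large fixed $d$, its probability tends to one with $N$. We write $Y\to Y_0$ if $|Y-Y_0|<\varepsilon$ holds asymptotically for each $\varepsilon>0$.

The order parameter is a nondecreasing, right-continuous, integrable function $y:[0,1)\to[0,\infty)$. For each $w>0$ let $\Phi_w(t,x)$ solve the Parisi equation

$$\partial_t\Phi_w+\frac w2\big(\Phi_w''+y(t)\,\Phi_w'^{\,2}\big)=0,\qquad\Phi_w(1,x)=|x|,\tag{2}$$

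where primes denote $x$-derivatives. Put

$$\mathcal P(y;h,\eta)=\big\langle\Phi_w(0,hw+\eta)\big\rangle-\frac12\int_0^1t\,y(t)\,dt,\qquad P(h,\eta)=\min_y\mathcal P(y;h,\eta),\tag{3}$$

and $P(h)=P(h,0)$. We show below that the minimizer exists and is unique. Using the minimizer at $h=\eta=0$, define the susceptibility of a node and the critical separation by

$$\chi_w=\Phi_w''(0,0),\qquad\lambda_c^{-1}=\langle w^2\chi_w\rangle\in(0,\infty].\tag{4}$$

**Theorem 1.** *For every $\mu$ and $\lambda$, the minimum cuts satisfy*

$$\mathcal E\to e(\lambda)=\max_m\big[P(\lambda m)-\tfrac12\lambda m^2\big].$$

*If $\lambda\le\lambda_c$, then $e(\lambda)=e(0)$ and $A\to\frac12$, uniformly over minimum cuts. If $\lambda>\lambda_c$, then $e(\lambda)>e(0)$, and for some $\delta>0$ all minimum cuts asymptotically have $A\ge\frac12+\delta$. Moreover*

$$\langle w^2\rangle^{-1/2}\le\lambda_c\le\min\Big\{1,\ \sqrt{\pi/2}\,\big/\langle w^{3/2}\rangle\Big\}.\tag{5}$$

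The left side of (5) is the Kesten–Stigum value. Homogeneous networks have $\lambda_c=1$, so heterogeneity never raises the threshold. The last expression is the formal large-degree limit of Eq. (11) of [1]. The two sides of (5) vanish at $\gamma=3$ and at $\gamma=5/2$, respectively. Our main result is that neither is the exponent at which $\lambda_c$ vanishes.

**Theorem 2.** *There are absolute constants $2.6<\gamma_-\le\gamma_+<2.7$ such that every scale-free network has*

$$\lambda_c=0\ \text{ if }\gamma<\gamma_-,\qquad\lambda_c>0\ \text{ if }\gamma>\gamma_+.$$

*For every $\mu$, scale-free or not, $\lambda_c\ge c\,\langle w^{17/10}\rangle^{-5/7}$ with an absolute constant $c>0$.*

The mechanism can be described in terms of

$$r_w=w\chi_w^2,\qquad\text{for which}\qquad\lambda_c^{-1}=\langle\sqrt{w\,r_w}\rangle_* .\tag{6}$$

As $t$ runs from $0$ to $1$, a node of weight $w$ polarizes at initial rate $r_w$. A sum rule forces the average rate to stay constant. Hubs polarize early and then stop contributing, so the other nodes must speed up. Lemmas 1 and 2 bound this acceleration from above and from below. It follows that $r_w$ always has a finite moment of order $7/4$, while for sufficiently heavy tails some moment of order less than $3$ is infinite. These two facts give the two exponents.

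We use three known inputs. They involve an inverse temperature $\beta\le\infty$. For finite $\beta$, the terminal value in (2) is replaced by $\beta^{-1}\log2\cosh\beta x$ and we require $y\le\beta$. Write $u=\Phi_w'$ and $C=\Phi_w''$, and set

$$dX_t=w\,y(t)\,u(t,X_t)\,dt+\sqrt w\,dB_t,\quad X_0=hw+\eta,\qquad G_w(t)=\mathbb E\,u(t,X_t)^2 .$$

Under $\mathbb E$, the functions $u$ and $C$ are evaluated at $(t,X_t)$.

*(I) Calculus of the Parisi equation* [12,13]. The function $\Phi_w$ is even, convex and 1-Lipschitz in $x$. Its $x$-derivatives are bounded for $t\le T<1$. It is Lipschitz in $y\in L^1$, and $\Phi_w(0,x)$ is strictly convex in $y$. For finite $\beta$, the derivative of $\Phi_w(0,X_0)$ in the direction $\delta y$ is $\frac w2\int G_w\,\delta y\,dt$. Along $X$ we have $du=\sqrt w\,C\,dB$ and $dC=-wyC^2dt+\sqrt w\,C'dB$, so that

$$G_w'(t)=w\,\mathbb EC^2,\qquad\frac d{dt}\mathbb EC=-y\,G_w'.\tag{7}$$

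These facts are usually stated for $w=1$. Measuring $x$ and $\Phi_w$ in units of $\sqrt w$ reduces to that case, with $(y,\beta,\chi_w)$ replaced by $(\sqrt w\,y,\sqrt w\,\beta,\sqrt{r_w})$. The stochastic control representation of [12] gives

$$|x|\le\Phi_w(t,x)-\frac w2\int_t^1y\le|x|+\sqrt{w(1-t)}+\frac{\log2}\beta .\tag{8}$$

Use (8) at a time near $1$, followed by the Lipschitz bound and interior parabolic estimates. This shows that, for $t<1$, the middle expression, its $x$-derivatives, $G_w$ and $G_w'$ are continuous under convergence of $w$ and $\beta$ and almost everywhere convergence of $y$. We refer to this as *continuity*.

*(II) The Parisi formula* [14]. Let $H^g(\sigma)=N^{-3/2}\sum_{i<j}\sqrt{w_iw_j}\,g_{ij}\sigma_i\sigma_j$, with independent standard Gaussians $g_{ij}$. If $\mu$ has finite support and $\beta<\infty$, then

$$\frac1{\beta N}\,\mathbb E_g\log\sum_\sigma\exp\beta\Big(NH^g(\sigma)+\sum_i(hw_i+\eta)\sigma_i\Big)$$

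converges to the minimum of the functional (3) at inverse temperature $\beta$. This is Panchenko's Theorem 1 for the nonnegative definite matrix $\beta^2w_aw_b/2$, with the species-dependent fields that he notes are allowed. Since the matrix has rank one, his functional depends on the species overlaps $q^a$ only through $\sum_a\mu(w_a)w_aq^a$.

*(III) Convexity on plateaus* [15, Theorem 6(a)]. Let $\beta<\infty$, $\beta^2w>1$ and $X_0=0$, and let $y$ be any order parameter, not necessarily a minimizer. On every interval where $y$ is a positive constant, $G_w'$ is strictly convex. In [15] this is stated for the SK equation, to which (2) reduces at inverse temperature $\beta\sqrt w$. It is derived there from [16, Proposition 4.2]; see also [9]. This is the only input taken from preprints, and we use it only to prove the sum rule (14).

We begin with a single node. In the next two lemmas $y$ is arbitrary, $X_0=0$, and $\chi_w$ and $r_w$ are computed from this $y$.

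**Lemma 1.** *Let $\beta\le\infty$ and $t<1$.*

*(a) $C(t,x)$ is nonincreasing in $|x|$, $\;C(t,x)\ge C(t,0)\,(1-u(t,x)^2)$, and $C(t,0)\ge y(t)$.*

*(b) $\chi_w$ is nonincreasing and $r_w$ is nondecreasing in $w$. If $\beta=\infty$, then $r_w\ge2/\pi$.*

*(c) If $2r_wt<1$, then*

$$wC(t,0)^2\le\frac{r_w}{1-2r_wt},\qquad G_w'(t)\le\frac{r_w}{\sqrt{1-4r_w^2t^2}} .\tag{9}$$

Shape estimates obtained from maximum principles are also the tool of [9,17], and some of the intermediate steps below have counterparts there. What we need is the uniform bound (9).

*Proof.* By continuity we may assume that $\beta<\infty$ and that $y$ is a step function. In (a) and (c) we may take $w=1$. Induction over the steps with the Cole–Hopf formula shows that $C>0$, and that each $x$-derivative of $1\pm u$ is bounded by a constant times $1\pm u$. Hence

$$D=(\operatorname{artanh}u)'=C/(1-u^2)$$

is bounded, together with its derivatives.

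A dot denotes $-\partial_t$. We use the maximum principle in the following form. Suppose $f$ grows at most linearly and

$$\dot f\ge\tfrac12f''+b_1f'+b_0f,$$

with $b_0$ and $xb_1/(1+x^2)$ bounded above. The domain is either the line, or $x>0$ with $f=0$ at $x=0$. Then $f\ge0$ is preserved, as one sees by adding $\varepsilon e^{K(1-t)}(1+x^2)$. We work on $x\ge0$ unless stated otherwise.

(a) Since $\dot u=\frac12u''+yuu'$, the function $f_1=-u''-2yuu'$ satisfies

$$\dot f_1=\tfrac12f_1''+yuf_1'+yCf_1$$

on each step. It starts at $t=1$ from $2(\beta-y)uC\ge0$, and it increases when we pass backward through a jump of $y$. Thus $f_1\ge0$, and in particular $C'\le0$. Next,

$$\dot D=\tfrac12D''-(2D-y)uD'-CD(D-y),\qquad D(1,x)=\beta .$$

The maximum principle on the line gives $D-y\ge0$; the jumps again have the right sign. Differentiating gives a linear equation for $D'$ with bounded coefficients and source $-C'D(D-y)\ge0$. Hence $D'\ge0$, which proves (a).

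(b) For $w<\tilde w$, the difference $u_w-u_{\tilde w}$ solves a linear equation with source $\frac12(\tilde w-w)f_1\ge0$, where $f_1$ belongs to $w$. So $u_w\ge u_{\tilde w}$, and $\chi_w\ge\chi_{\tilde w}$.

At weight one, let $\tilde y\ge y$ and $\tilde\beta\ge\beta$. Then $\tilde u-u$ starts nonnegative and has source $(\tilde y-y)uC\ge0$, so $\tilde\chi\ge\chi$. By the scaling in (I), $r_w$ is nondecreasing. At $\beta=\infty$, comparison with $y=0$ gives $r_w\ge2/\pi$.

(c) We first compare $C$ with a Gaussian. The function $z=-C'/C=2uD-D'/D$ is nonnegative, bounded, and has bounded derivatives. It satisfies

$$\dot z=\tfrac12z''+(yu-z)z'+2yCz .$$

Consequently $f=z-xz'$ satisfies

$$\dot f=\tfrac12f''+\Big(yu-z-\frac1x\Big)f'+\Big(3yC-\frac{yu}x-z'\Big)f+y\Big(\frac ux-C\Big)z+2yxCz^2 .$$

The last two terms are nonnegative because $u$ is concave. At $t=1$ the function $z=2\beta\tanh\beta x$ is concave, so $f\ge0$ there. Therefore $f\ge0$ always, which means that $z/x$ is nonincreasing. Put $\kappa=C(t,0)^2$. From $z\le2uD$ we get $z'(t,0)\le2\kappa$, hence $z\le2\kappa x$. That is,

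$$C(t,x)\,e^{\kappa x^2}\ \text{ is nondecreasing in }|x|.\tag{10}$$

We next compare the density $\rho$ of $X_t$ with the centered Gaussian density $\varphi$ of variance $t$. By Girsanov's theorem,

$$\frac\rho\varphi(x)=\mathbb E\Big[\exp\int_0^ty(s)\,d\Phi(s,B_s)\,\Big|\,B_t=x\Big].$$

The exponent is a finite linear combination of values of $\Phi$, so $n=(\log(\rho/\varphi))'$ is bounded. On the first step $n=yu\ge0$. Afterwards the Fokker–Planck equation gives

$$\partial_tn=\tfrac12n''+\Big(n-\frac xt-yu\Big)n'-\Big(\frac1t+yC\Big)n-yC'+\frac yt(u+xC).$$

The source is nonnegative. The maximum principle, now forward in time, shows that $\rho/\varphi$ is nondecreasing in $|x|$.

Write $\varphi[f]=\int f\varphi\,dx$. Chebyshev's association inequality for the measure $C\varphi\,dx$ gives

$$\mathbb EC^2\le\mathbb EC\cdot\varphi[C^2]/\varphi[C].\tag{11}$$

We have $\mathbb EC\le\chi$ by (7). Also $\varphi[C]\le\chi$, because $\frac d{dt}\varphi[C]=-(y/t)\,\varphi[xuC]\le0$.

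Let $F$ be the multiple of $e^{-\kappa x^2}$ with $\varphi[F]=\varphi[C]$. By (10), as $|x|$ grows, $C-F$ changes sign at most once, from negative to positive. Since $C+F$ is decreasing in $|x|$, we have $\varphi[(C-F)(C+F)]\le0$. With $\vartheta=2\kappa t/(1+2\kappa t)$ this reads

$$\frac{\varphi[C^2]}{\varphi[C]^2}\le\frac{\varphi[F^2]}{\varphi[F]^2}=\frac{1+2\kappa t}{\sqrt{1+4\kappa t}}=\frac1{\sqrt{1-\vartheta^2}} .$$

Finally, (10) gives $\kappa/(1+2\kappa t)\le\varphi[C]^2\le\chi^2=r$. This is the first inequality in (9). It also gives $\vartheta\le2rt$, and the second inequality follows from (11). ∎

From now on $c$ and $K$ denote positive absolute constants that may change from line to line.

**Lemma 2.** *Let $\beta=\infty$ and $r_wt\le1/16$. Then $y(t)\le2\chi_w$ and*

$$G_w(t)\ge r_wt+c\,(r_wt)^3-2(r_wt)^2\,y(t)/\chi_w .\tag{12}$$

*Also, $C(0,x)<\chi_w$ for $x\ne0$.*

*Proof.* Replace $(t,x,\Phi,y)$ by $(r_wt,\chi_wx,\chi_w\Phi,y/\chi_w)$. This makes $w=\chi=r=1$, on a time interval of length at least $2/\pi$. Let $T=1/8$. For $t\le T$, Lemma 1 and (7) give

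$$y(t)\le C(t,0)\le2,\qquad G'(t)\le2,\qquad C(t,0)\ge\mathbb EC\ge1-2t\,y(t)\ge\tfrac12 .$$

By Lemma 1(a), $u(T,x)\ge\tanh(x/2)$ for $x\ge0$, and $8C(T,8)\le2(1-u(T,4))$. So $v=-C'$, which is nonnegative on $x\ge0$, satisfies

$$\int_0^8x\,v(T,x)\,dx=u(T,8)-8C(T,8)\ge\tanh4-2(1-\tanh2)>\tfrac12 .$$

We have $\partial_tv+\frac12v''+yuv'=-3yCv\le0$ on $x\ge0$. Hence $v(t,x)$ is at least the expectation of $v(T,X_T)$ over the paths from $(t,x)$ that stay in $(0,16)$.

The density of these paths with respect to Brownian motion is $\exp\int_t^Ty\,d\Phi$. It is at least $c$, by integration by parts, because $y\le2$ is monotone and $\Phi$ oscillates by at most $K$ on $[0,T]\times[0,16]$. For times in $[1/16,1/8]$ and $x,x'\in(0,8]$, the Dirichlet heat kernel of $(0,16)$ is at least $cxx'$. Therefore

$$-C'(t,x)\ge cx\qquad(t\le1/16,\ 0\le x\le8).$$

This proves the last claim, and it gives $C(t,\sqrt t)-C(t,2\sqrt t)\ge ct$.

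Since $|X_t-B_t|\le2t\le\sqrt t/2$, the events $|X_t|\le\sqrt t$ and $|X_t|\ge2\sqrt t$ each have probability at least $c$. Thus $\operatorname{Var}C\ge ct^2$, and

$$G'=(\mathbb EC)^2+\operatorname{Var}C\ge1-4t\,y(t)+ct^2 .$$

Integrate, using that $y$ is nondecreasing, and undo the scaling. ∎

We now couple the nodes through the optimal order parameter. By (9) and $G_w\le1$, we have $G_w(t)\le g(r_wt)$, where

$$g(x)=\tfrac12\arcsin2x\quad(x<\tfrac12),\qquad g(x)=1\quad(x\ge\tfrac12).$$

Let $b_j=4^{-j}\binom{2j}j$. For $1<p<3$, integration by parts and the binomial series give

$$I(p):=\int_0^\infty\frac{g(x)-x}{x^{p+1}}\,dx=\frac{2^p}p\Big[1-\frac\pi4+\frac12\sum_{j\ge0}\frac{b_j}{2j+1-p}\Big].\tag{13}$$

The series for $1-\sqrt{1-x}$ shows that $\sum_{j\ge2}b_j/(2j-1)=\frac12$. At $p=7/4$ the sum in (13) is therefore at most $-\frac43+\frac25+\frac12=-\frac{13}{30}$. The bracket is then at most $\frac{47}{60}-\frac\pi4<0$. Hence $I(7/4)<0$.

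**Lemma 3.** *The minimum in (3) is attained at a unique $y_{h,\eta}$, and $y_{h,0}\to y_{0,0}$ almost everywhere as $h\to0$. For almost every sequence of weights,*

$$\lim_{N\to\infty}\mathbb E_g\max_\sigma\Big[H^g(\sigma)+\frac1N\sum_i(hw_i+\eta)\sigma_i\Big]=P(h,\eta).$$

*At $h=\eta=0$, the minimizer satisfies the sum rule*

$$\langle G_w(t)\rangle_*=t\quad(0\le t<1),\qquad\langle r_w\rangle_*=1,\tag{14}$$

*and, whenever $I(p)<0$,*

$$\langle r_w^{\,p}\rangle_*\le\frac1{(p-1)\,|I(p)|}.\tag{15}$$

*Proof.* First let $\mu$ have finite support, and let $\beta$ be finite with $\beta^2\min w>1$. Write the minimizer as $y(t)=\beta\zeta([0,t])$, with $\zeta$ a probability measure on $[0,1]$. Put $\Gamma=\langle G_w\rangle_*$.

By the derivative formula in (I), every $q\in\operatorname{supp}\zeta$ minimizes $\int_q^1(\Gamma(t)-t)\,dt$ over $[0,1]$. Since $\Gamma(0)\ge0$ and $\Gamma(1)<1$, this gives

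$$\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad(q\in\operatorname{supp}\zeta).\tag{16}$$

Let $q_0$ and $q_1$ be the smallest and largest points of the support. At $t=1$ we have $C=\beta(1-u^2)$, so (7) gives $\mathbb EC(q_0,X_{q_0})=\beta\int(1-G_w)\,d\zeta$. Averaging and using (16),

$$\int_0^1y\,dt=\beta\int(1-q)\,\zeta(dq)=\big\langle w\,\mathbb EC(q_0,X_{q_0})\big\rangle\le\Gamma'(q_0)^{1/2}\le1 .\tag{17}$$

In particular $q_1\ge1-1/\beta>0$.

Now let $h=\eta=0$. If $q_0>0$, then $C(t,X_t)$ is a nonconstant martingale on $[0,q_0]$. So $\Gamma'$ is nondecreasing and nonconstant there, and $\Gamma(q_0)<q_0\Gamma'(q_0)\le q_0$, contrary to (16). Thus $q_0=0$.

On a gap of the support, $\Gamma'$ would be strictly convex by (III) and at most $1$ at both ends. It would then be less than $1$ inside, which is incompatible with $\Gamma(q)=q$ at both ends. Hence $\Gamma(t)=t$ on $[0,q_1]$, and $\langle r_w\rangle_*=\Gamma'(0)=1$.

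It follows that $\langle g(r_wt)-r_wt\rangle_*\ge0$ for $t\le q_1$. For $t>q_1$ this average is at least $-t$. Integrating against $t^{-p-1}dt$ over $(0,\infty)$ gives

$$I(p)\,\langle r_w^{\,p}\rangle_*\ge-\frac{q_1^{1-p}}{p-1}.\tag{18}$$

For general $\mu$, approximate $w$, almost surely and in $L^1$, by its conditional expectations $w^{(j)}$ on finite partitions. Choose $\beta_j\to\infty$ with $\beta_j^2\min w^{(j)}>1$. By (17) and Helly's theorem, a subsequence of the minimizers converges almost everywhere to some $y$ with $\int y\le1$.

The functional $\mathcal P$ equals the average of the middle term of (8), at $t=0$ and $x=hw+\eta$, plus $\frac12\int(1-t)y\,dt$. By (17), $(1-t)y(t)\le1$ along the sequence. So continuity and dominated convergence show that the minima converge to $\mathcal P(y;h,\eta)$. Comparing with any fixed bounded order parameter, and using that these are dense in $L^1$, we see that $y$ minimizes (3). It is unique by strict convexity. The same compactness argument gives $y_{h,0}\to y_{0,0}$.

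If the variances $w_iw_j$ in $H^g$ are changed to $v_{ij}$, the Gaussian maximal inequality shows that the expected maximum changes by at most

$$\Big(\frac{2\log2}{N^2}\sum_{i<j}|v_{ij}-w_iw_j|\Big)^{1/2}.\tag{19}$$

Replacing $w$ by $w^{(j)}$ changes the field term by at most $|h|\langle|w-w^{(j)}|\rangle+o(1)$. The free energy in (II) differs from the maximum by at most $(\log2)/\beta_j$. This proves the formula for the ground state energy.

Finally, the first identity in (14) passes to the limit by continuity, and (15) follows from (18) by Fatou's lemma. Since $G_w(t)/t\le2r_w$ and $G_w(t)/t\to r_w$ as $t\to0$, dominated convergence gives $\langle r_w\rangle_*=1$. ∎

We can now return to the network. The passage to Gaussian couplings follows [5]. The variational formula for $e(\lambda)$ follows [6], and the identification of the threshold through continuity of the minimizer adapts [7,8].

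*Proof of Theorem 1.* Condition on the weights and labels. Put

$$H(\sigma)=\frac1{N\sqrt d}\sum_{i<j}(J_{ij}-\bar J_{ij})\sigma_i\sigma_j,\qquad m(\sigma)=\frac1N\sum_iw_is_i\sigma_i,\qquad M(\sigma)=\frac1N\sum_iw_i\sigma_i .$$

Since $\mu$ has finite mean, $\max_iw_i=o(N)$ and $\sum_iw_i^2=o(N^2)$. So, uniformly in $\sigma$,

$$\mathcal E=H+\tfrac12\lambda m^2+\tfrac12\sqrt d\,M^2+o(1).\tag{20}$$

Consider the maximum of $H+V$ over a set of configurations, where the set and the function $V$ depend only on the weights and labels. We claim that it differs from the expected maximum of $H^g+V$ by a quantity that tends to zero.

Its variance is $O(1/N)$ by the Efron–Stein inequality. To compare the means, replace $N$ times the maximum by the free energy at inverse temperature $\beta=d^{1/6}$. The third derivative of this free energy in any one coupling is at most $K\beta^2$. Interpolate each coupling as $d^{-1/2}$ times the sum of a centered Poisson variable of variance $t\bar J_{ij}$ and an independent Gaussian of variance $(1-t)\bar J_{ij}$. By Taylor's formula, the $t$-derivative of the expected free energy is at most

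$$K\beta^2d^{-3/2}\sum_{i<j}\bar J_{ij}\le KNd^{-1/6}.$$

The factor $1+\lambda s_is_j/\sqrt d$ in the variances is then removed by (19). This proves the claim.

The substitution $\sigma_i\mapsto s_i\sigma_i$ preserves the law of $H^g$. By Lemma 3 and the identity $\frac12m^2=\max_{m'}(m'm-\frac12m'^2)$,

$$\max_\sigma\,(H+hm+\eta a)\to P(h,\eta),\qquad\max_\sigma\,(H+\tfrac12\lambda m^2)\to e(\lambda).\tag{21}$$

The first limit is locally uniform in $(h,\eta)$, since both sides are Lipschitz. The second limit is unchanged under the restriction $|M|\le\varepsilon$. Indeed, in the Gaussian model the optimal vector $(s_i\sigma_i)_i$ can be taken independent of the labels, so $M$ has mean zero and variance $N^{-2}\sum_iw_i^2\to0$.

Next we impose the balance condition. We have $\mathbb E|k_i-\mathbb Ek_i|\le(\mathbb Ek_i)^{1/2}$, and $\sum_i|k_i-dw_i|$ has variance $O(N)$. With probability tending to one, therefore,

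$$\sum_i|k_i-dw_i|\le2N\sqrt d,\qquad\max_ik_i=o(N).$$

Every bisection then has $|M|\le3/\sqrt d$, so the $M^2$ term in (20) is negligible.

Conversely, take a configuration with $|M|\le\varepsilon$, and move nodes one at a time away from the side of larger total degree until a bisection is reached. For large $d$, the moved nodes have total weight at most $\varepsilon N$. This changes $m$ by at most $2\varepsilon$. For any fixed set of that weight, the edges meeting it have total mean at most $3\varepsilon Nd$. Bernstein's inequality and a union bound over the $4^N$ choices of configuration and set show that $H$ changes by at most $K(\sqrt\varepsilon+d^{-1/2})$.

Since $\varepsilon$ is arbitrary, every minimum cut has $\mathcal E\to e(\lambda)$ and $H+\frac12\lambda m^2\to e(\lambda)$. By (21), its pair $(m,a)$ therefore approaches the compact set of points in $[-1,1]^2$ that satisfy

$$e(\lambda)-\tfrac12\lambda m^2+hm+\eta a\le P(h,\eta)\qquad\text{for all }h,\eta .$$

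Take such a point. The choice $(h,\eta)=(\lambda m,0)$ shows that $m$ attains the maximum defining $e(\lambda)$. Keeping $h=\lambda m$ and using $y_{\lambda m,0}$ as a trial order parameter gives

$$\eta a\le\big\langle\Phi_w(0,\lambda mw+\eta)-\Phi_w(0,\lambda mw)\big\rangle\qquad\text{for all }\eta .$$

Hence $a=\langle\Phi_w'(0,\lambda mw)\rangle$. In particular, $a=0$ if and only if $\lambda m=0$.

It remains to decide when $m=0$ is the maximizer. Use $y_{0,0}$ as a trial order parameter at field $h$, and use the last claim of Lemma 2. If $\lambda_c>0$, this gives

$$P(h)-P(0)<h^2/(2\lambda_c)\qquad(h\ne0).$$

So $m=0$ is the only maximizer when $0<\lambda\le\lambda_c$. In the other direction, use $y_{h,0}$ as a trial order parameter at field zero. By Lemma 1(a),

$$P(h)-P(0)\ge\tfrac12h^2\big\langle w^2\Phi_w''(0,hw)\big\rangle,$$

where $\Phi_w$ is computed from $y_{h,0}$. Lemma 3, continuity and Fatou's lemma give $\liminf_{h\to0}2(P(h)-P(0))/h^2\ge1/\lambda_c$. Thus $e(\lambda)>P(0)=e(0)$ when $\lambda>\lambda_c$. Then $a$ does not vanish on the compact set above, so $|a|$ is bounded below on it.

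The lower bound in (5) follows from (6), (14) and the Cauchy–Schwarz inequality. The bound involving $\langle w^{3/2}\rangle$ follows from $r_w\ge2/\pi$. Finally, $w\chi_w=\sqrt{wr_w}$ is increasing and $\chi_w$ is nonincreasing, so

$$1=\langle w\chi_w\cdot\chi_w\rangle_*\le\lambda_c^{-1}\langle w\chi_w\rangle\le\lambda_c^{-1}\langle w^2\chi_w^2\rangle^{1/2}=\lambda_c^{-1}.\qquad∎$$

We come to the dependence of $\lambda_c$ on the tail of the degree distribution. Both halves of the argument lead to the function

$$\gamma(p)=\frac52+\frac1{4p-2},\qquad\text{with}\quad\gamma(7/4)=2.7,\quad\gamma(3)=2.6 .$$

*Proof of Theorem 2.* By (6) and Hölder's inequality,

$$\lambda_c^{-1}\le\langle r_w^{\,p}\rangle_*^{1/(2p)}\,\big\langle w^{p/(2p-1)}\big\rangle_*^{1-1/(2p)} .\tag{22}$$

With $p=7/4$ and (15), this is the bound stated for general $\mu$. In a scale-free network, the last factor is finite when $\gamma>\gamma(p)$. Since $I$ is continuous, $I(p_+)<0$ for some $p_+>7/4$. We take $\gamma_+=\gamma(p_+)<2.7$.

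For the converse, let $2<\gamma\le2.7$ and write $r=r_w$. By Karamata's theorem [18], $\Theta(W)=\langle1;w>W\rangle_*$ is regularly varying with index $2-\gamma$, and

$$\frac{\langle w;w\le W\rangle_*}{W\,\Theta(W)}\longrightarrow\frac{\gamma-2}{3-\gamma}<3\qquad(W\to\infty).\tag{23}$$

For $R\ge1$ put

$$t=\frac1{16R},\qquad U=t^3\langle r^3;r\le R\rangle_*,\qquad Z=t\,\langle r;r>R\rangle_* .$$

In the sum rule (14), use (12) where $r\le R$ and use $G_w\ge0$ elsewhere. This gives

$$cU\le Z+2t^2y(t)\,\langle r^{3/2}w^{1/2};r\le R\rangle_* .\tag{24}$$

Suppose that $r_w\le R$ for all $w$. Then $y(t)\le2\chi_w\to0$ as $w\to\infty$, and (24) gives $U=0$, which is false. So $r_w$ increases to infinity. For large $R$, the number $W=\max\{w:r_w\le R\}$ is therefore finite, and it tends to infinity with $R$.

Lemma 2 at weight $W$ gives $t\,y(t)^2\le4tR/W=1/(4W)$. By the Cauchy–Schwarz inequality and (23), the last term of (24) is at most

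$$2\sqrt U\,\big(t\,y(t)^2\langle w;w\le W\rangle_*\big)^{1/2}\le\sqrt{3U\,\Theta(W)}$$

for large $R$. Also $\Theta(W)=\langle1;r>R\rangle_*\le16Z$. Hence $cU\le Z+\sqrt{48UZ}$, and so $U\le KZ$. In other words, there is an absolute constant $K_0$ such that

$$\langle r^3;r\le R\rangle_*\le K_0R^2\,\langle r;r>R\rangle_*\qquad\text{for all }R\ge R_0(\mu).\tag{25}$$

Fix $p\in(2,3)$ with $p-1>K_0(3-p)$. Integrating (25) against $R^{p-4}dR$ over $(R_0,\infty)$ yields

$$\frac{\langle r^p;r>R_0\rangle_*}{3-p}\le K_0\,\frac{\langle r^p;r>R_0\rangle_*}{p-1}.$$

The average here is positive, so by the choice of $p$ it must be infinite. Thus $\langle r^p\rangle_*=\infty$.

Suppose now that $\lambda_c>0$. By (6) and monotonicity, $\lambda_c^{-1}\ge\sqrt{Wr_W}\;\Theta(W)$ for every $W$, so

$$r_W\le W^{2\gamma-5+o(1)}.$$

This makes $\langle r^p\rangle_*$ finite whenever $p(2\gamma-5)<\gamma-2$, that is, whenever $\gamma<\gamma(p)$. Hence $\lambda_c=0$ for $\gamma<\gamma_-:=\gamma(p)$, and $\gamma_->2.6$ because $p<3$. ∎

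As an example, take the pure power law with $\gamma=3$ considered in [1], so that $\mu(w>W)=(2W)^{-2}$ for $W\ge\frac12$. Here $\langle w^\alpha\rangle_*=2^{-\alpha}/(1-\alpha)$ for $\alpha<1$. Evaluating (15) and (22) at $p=4/3$, where $I(p)\approx-1.71$, and using (5), we find

$$0.41<\lambda_c<0.89,$$

whereas the Kesten–Stigum value is zero.

For $2.7\le\gamma<3$, Theorem 1 also shows directly that the information missed by the cut is present in the network. Keep only the nodes with $W\le w_i\le2W$. They span a network of the form (1) with separation at least $\lambda W\mu([W,2W])^{1/2}$, which exceeds $1$ for large $W$. So for $0<\lambda<\lambda_c$, the minimum cut of this small subnetwork is correlated with the planted clusters, while the minimum cut of the whole network is not.

To summarize, at large mean degree the threshold of the minimum cut is given by (4) for every degree distribution of finite mean. The undetectable phase that Reichardt and Leone predicted for $\gamma=3$ exists, although it is a limitation of the cut and not of the data. It persists into the range of infinite degree variance and disappears between $\gamma=2.6$ and $\gamma=2.7$, where the replica symmetric formula still predicts it. We have not shown that one can take $\gamma_-=\gamma_+$. At fixed $d$, we have also shown only that the excess accuracy below $\lambda_c$ is small when $d$ is large, not that it is exactly zero.

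---

[1] J. Reichardt and M. Leone, Phys. Rev. Lett. **101**, 078701 (2008); arXiv:0711.1452.

[2] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[3] E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015), and Combinatorica **38**, 665 (2018); L. Massoulié, Proc. STOC (2014).

[4] L. Gulikers, M. Lelarge and L. Massoulié, Proc. ITCS (2017), and Ann. Appl. Probab. **28**, 3002 (2018).

[5] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45**, 1190 (2017). For inhomogeneous graphs see S. Sen, Random Struct. Algorithms **53**, 504 (2018).

[6] W.-K. Chen, Ann. Inst. H. Poincaré Probab. Stat. **50**, 63 (2014).

[7] P. S. Dey and T. Kang, arXiv:2608.25362.

[8] Y. R. Pei, *Vertical and reentrant ferromagnetic boundaries below the Nishimori point*, arXiv:2609.37479. The prediction is due to G. Toulouse, J. Physique Lett. **41**, L447 (1980).

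[9] P. Lopatto, arXiv:2607.11756 and arXiv:2610.00127.

[10] D.-H. Kim, G. J. Rodgers, B. Kahng and D. Kim, Phys. Rev. E **71**, 056115 (2005).

[11] F. Radicchi, Phys. Rev. E **88**, 010801 (2013).

[12] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015), and Ann. Probab. **45**, 4617 (2017); A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016).

[13] W.-K. Chen, M. Handschy and G. Lerman, Probab. Theory Relat. Fields **171**, 53 (2018).

[14] D. Panchenko, Ann. Probab. **43**, 3494 (2015). The upper bound is due to A. Barra, P. Contucci, E. Mingione and D. Tantari, Ann. Henri Poincaré **16**, 691 (2015).

[15] Y. R. Pei, *Upper deviations of the Sherrington–Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures*, arXiv:2610.06480.

[16] OpenAI, *Full support of the zero-temperature Sherrington–Kirkpatrick order parameter*, preprint, github.com/openai/math (2026).

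[17] Y. Zhou, arXiv:2608.06523.

[18] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).
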